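\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbb I\{#1\}}

\title{Learning Conditional Averages: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bressan et al.\ (2026) showed that average labels over the neighborhoods of a
directed graph are PAC learnable exactly when two independence parameters are
finite, and they determined the sample complexity up to logarithmic factors. We
give a shorter and more elementary proof of their theorem, with the same bounds.
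The upper bound uses one fact about the neighborhood graph: the sinks of a sample
form an independent set. All three terms of the lower bound come from one
no-free-lunch argument. The only probabilistic inequalities needed are Markov's
inequality and the union bound.
\end{abstract}

\noindent\textbf{Keywords:} PAC learning, conditional averages, directed graphs

\section{Introduction}

We revisit the problem of learning conditional averages, posed by
\citet{bressan2026}. A directed graph $G$ on a domain $\X$ gives each point $x$ a
neighborhood $N[x]$, made of $x$ and its out-neighbors. A learner sees independent
draws from an unknown distribution $\D$, labeled by an unknown member $c$ of a class
$\C\subseteq\{0,1\}^\X$. With probability $1-\delta$, it must estimate the function
\begin{equation}\label{eq:target}
  \bar c(x)=\E_{x'\sim\D}\bigl[c(x')\mid x'\in N[x]\bigr]
\end{equation}
to mean squared error $\eps$. A graph without edges gives ordinary PAC learning,
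and a complete graph gives mean estimation.

\citet{bressan2026} found that two parameters govern the problem. The first,
$\alpha_1$, measures the independent sets that $\C$ shatters. The second,
$\alpha_2$, measures the independent sets on which a single concept makes every
neighborhood contain both labels. Their theorem says that learning is possible
precisely when both are finite, and that the sample complexity then satisfies
\begin{equation}\label{eq:main}
  \Omega\Bigl(\frac{\alpha_1+\alpha_2/\log\alpha_2+\log(1/\delta)}{\eps}\Bigr)
  \le m(\eps,\delta)\le
  O\Bigl(\frac{\alpha_1+\alpha_2\log(1/\eps)}{\eps}\log\frac1\delta\Bigr).
\end{equation}

\subsection{Main results}

We give a short, self-contained proof of the characterization and of both sides of
\eqref{eq:main}. Most of the original proof is spent on $\alpha_2$, and we replace
that part in both directions.

\paragraph{Upper bound.}
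The original analysis treats heavy neighborhoods by a Chernoff bound. It bounds the
mass of points with light neighborhoods by a greedy deletion process, which relies
on a degree-sum formula for measurable graphs. It then joins the two estimates by a
dyadic decomposition of the neighborhood masses. We need none of these four steps.
If a neighborhood has mass $p$, the expected squared error of its empirical average
is at most
\[
  \frac1{m+1}\sum_{t=1}^{m+1}(1-p)^{t-1}.
\]
The $t$-th term is the probability that the test point is a sink in a sample of
size $t$. Sinks are independent, so by symmetry this term contributes at most
$\alpha_2/t$. The factor $\alpha_2\log(1/\eps)$ is the resulting harmonic sum.

\paragraph{Lower bound.}
The original proof imports two PAC lower bounds for the terms $\alpha_1$ and
$\log(1/\delta)$. For $\alpha_2$ it perturbs masses by factors $1\pm\sqrt\eps$ under
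a zero-sum constraint, restricts the form of the predictor, and applies the
Kullback--Leibler divergence and Pinsker's inequality. We instead put almost all
the mass on one point of the independent set, which lies in the neighborhood of no
other point of that set. The masses of the other points can then vary freely, and by
constant factors. This hides a mass from the learner in the same way as one hides a
label, so a single counting lemma gives all three terms.

\subsection{Further related work}

Besides the theorem itself, we take three ideas from \citet{bressan2026}: the
algorithm, which combines local averages with the one-inclusion rule of
\citet{haussler1994}; the use of a median to raise the confidence; and, in the lower
bound, the selection of points with about $d$ oppositely labeled neighbors, which
are then weighted by $1/d$. We change their algorithm only by using sinks where they
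use isolated vertices. This also covers a test point that has in-neighbors but no
out-neighbors in the sample.

The other ingredients have classical origins. Conditioning on the number $M$ of
neighbors and computing $\E[1/(M+1)]$ is standard for local averaging
\citep{gyorfi2002}. Counting sinks by symmetry is the leave-one-out argument behind
the Good--Turing estimator \citep{good1953}; see \citet{maurer2022} for metric
neighborhoods. It is also close to the random-order proof of the Caro--Wei
inequality \citep{alonspencer}, whose directed counterpart is due to
\citet{alon2017}. Lower bounds built from one heavy point and many rarely seen
points go back to \citet{blumer1989} and \citet{ehrenfeucht1989}. Our contribution
is to observe that these arguments, applied to the sinks at every sample size and to
hidden masses, suffice for the whole theorem.

\section{Learning average labels}

Let $G=(\X,E)$ be a directed graph, possibly infinite, and let
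$N[x]=\{x\}\cup\{x':(x,x')\in E\}$. A set is \emph{independent} if no edge joins two
of its points in either direction. Position $i$ of a sequence $(x_1,\dots,x_n)$ is a
\emph{sink} if $x_j\notin N[x_i]$ for all $j\ne i$. Directly from this definition,
\begin{equation}\label{eq:sinks}
  \text{the points at the sinks of a sequence are distinct and form an independent set.}
\end{equation}

Fix a nonempty class $\C\subseteq\{0,1\}^\X$. Given $\D$ and $c\in\C$, define
$\bar c$ by \eqref{eq:target}, with $\bar c(x)=c(x)$ when $\D(N[x])=0$. A predictor
$h:\X\to[0,1]$ has loss $\ell_x(h)=(h(x)-\bar c(x))^2$ at $x$ and risk
$L(h)=\E_{x\sim\D}[\ell_x(h)]$. As in \citet{bressan2026}, the edge relation, the
concepts and the one-inclusion predictions are taken to be measurable.

\begin{definition}[Learner]
A rule mapping labeled samples to predictors \emph{$(\eps,\delta)$-learns from $m$
examples} if, for all $\D$ and $c\in\C$, its output $h$ on $m$ independent draws
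from $\D$ labeled by $c$ has $L(h)\le\eps$ with probability at least $1-\delta$. Let
$m(\eps,\delta)$ be the least $m$ for which such a rule exists. A
\emph{$(G,\C)$-learner} is a rule that, for all $\eps,\delta\in(0,1)$,
$(\eps,\delta)$-learns from every large enough number of examples.
\end{definition}

\begin{definition}[Parameters]
Let $X_c$ be the set of points $x$ such that $c$ takes both values on $N[x]$. Then
$\alpha_1$ is the supremum of the sizes of finite independent sets shattered by
$\C$, and $\alpha_2$ is the supremum, over $c\in\C$, of the sizes of finite
independent subsets of $X_c$.
\end{definition}

We prove the following, where $\eps_0=1/12000$ and all implied constants are
absolute.

\begin{theorem}[\citealp{bressan2026}]\label{thm:main}
A $(G,\C)$-learner exists if and only if $\alpha_1+\alpha_2<\infty$. In that case,
for all $\eps,\delta\in(0,1)$,
\[
  m(\eps,\delta)=O\Bigl(\frac{\alpha_1+\alpha_2\log(2/\eps)}{\eps}\log\frac2\delta\Bigr),
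\]
and if $\max\{\alpha_1,\alpha_2\}\ge2$, $\eps\le\eps_0$ and $\delta\le1/4$, then
\[
  m(\eps,\delta)=\Omega\Bigl(\frac{\alpha_1+\alpha_2/\log(2+\alpha_2)+\log(1/\delta)}{\eps}\Bigr).
\]
\end{theorem}

The original lower bounds also need a parameter to be at least $2$, and some such
condition is necessary: the two constant concepts on an edgeless graph are learned
from one example. The original bound for $\alpha_2$ is stated at $\delta=1/2$, and
Lemma~\ref{lem:a2} covers that value too.

\section{Examples and special cases}

Two graphs illustrate the two halves of the proof. Nothing later depends on them.

\paragraph{Linear orders.}
Let $\X=[0,1]$ and $N[x]=[0,x]$, and let $\D$ be uniform. Almost surely, a sample of
size $t$ has exactly one sink, its minimum. The last point is therefore a sink with
probability $1/t$. Lemma~\ref{lem:sinks} is this calculation for a general graph.

\paragraph{Stars.}
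Take a star with leaves $a_0,\dots,a_K$ labeled $0$ and center $z$ labeled $1$, and
let this be the only concept, so that $\alpha_2=K+1\ge2$. Let $\eps\le1/40$ and
$w=20\eps/K$. Put mass $w$ on each of $a_1,\dots,a_K$ and the rest on $a_0$. Moving
mass $w$ from $a_0$ to $z$ changes the averages at $a_1,\dots,a_K$ from $0$ to
$1/2$. Hence the risks of any predictor under the two distributions sum to at least
$Kw/8>2\eps$. The two samples can be coupled to coincide with probability $(1-w)^m$,
so learning requires $2\delta\ge(1-w)^m\ge e^{-2wm}$, that is,
$m\ge\frac{K}{40\eps}\ln\frac1{2\delta}$. In particular, the product of $\alpha_2$
and $\log(1/\delta)$ in the upper bound cannot be replaced by their sum.

\section{Main results}

\subsection{Upper bound}

Assume that $\alpha_1$ and $\alpha_2$ are finite. The algorithm uses the classical
one-inclusion rule. Its guarantee is as follows, and Appendix~\ref{app:oig} recalls
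the proof.

\begin{lemma}[\citealp{haussler1994}]\label{lem:oig}
Let $I$ be finite and let $H\subseteq\{0,1\}^I$ have VC dimension at most $d$. There
is a rule that guesses the bit $f(x)$ from $x$ and $f|_{I\setminus\{x\}}$ and that,
for each $f\in H$, is wrong for at most $d$ points $x\in I$.
\end{lemma}

For every finite independent set $I$, the restriction $\C|_I$ has VC dimension at
most $\alpha_1$. Fix a rule $R_I$ for it as in Lemma~\ref{lem:oig}.

\begin{algorithm}[ht]
\caption{Local averaging, with the one-inclusion rule on the sinks}\label{alg}
\textbf{Input:} labeled points $x_1,\dots,x_m$ and a test point $x$.
\begin{enumerate}
\item If some $x_j$ lies in $N[x]$, return the average label over all such $j$.
\item Otherwise, let $I$ be the set of points at the sinks of $(x_1,\dots,x_m,x)$.
Then $x\in I$, and the labels on $I\setminus\{x\}$ are known. Return the guess of
$R_I$ at $x$.
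\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:exp}
Let $\eps\in(0,1)$ and $m\ge2(\alpha_1+\alpha_2\ln(2/\eps))/\eps$. For all $\D$ and
$c\in\C$, the predictor $h$ of Algorithm~\ref{alg} satisfies $\E[L(h)]\le\eps$.
\end{theorem}

The proof rests on one consequence of \eqref{eq:sinks}. Write $p(x)=\D(N[x])$.

\begin{lemma}[Sinks are rare]\label{lem:sinks}
For every integer $t\ge1$,
\[
  \E_{x\sim\D}\bigl[\ind{x\in X_c}\,(1-p(x))^{t-1}\bigr]\le\min\{1,\alpha_2/t\}.
\]
\end{lemma}
\begin{proof}
Draw $x_1,\dots,x_t$ independently from $\D$. For each $i$, the left side is the
probability that $i$ is a sink and $x_i\in X_c$. By \eqref{eq:sinks}, at most
$\alpha_2$ of these $t$ events occur together.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Put $n=m+1$, and let $x=x_n\sim\D$ be the test point.

\smallskip\noindent\textbf{Loss outside $X_c$.}
If $x\notin X_c$, every label in $N[x]$ equals $c(x)=\bar c(x)$. The loss is then
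zero unless position $n$ is a sink at which $R_I$ guesses $c$ wrongly. The set $I$ of
sink points does not depend on the order of $x_1,\dots,x_n$, and $R_I$ is wrong at no
more than $\alpha_1$ sinks. By symmetry, this case contributes at most $\alpha_1/n$
to $\E[L(h)]$.

\smallskip\noindent\textbf{Loss on $X_c$.}
Fix $x$, put $p=p(x)$, and let $M\sim\operatorname{Bin}(m,p)$ count the training
points in $N[x]$. Given a value $M\ge1$, their labels are independent bits of mean
$\bar c(x)$, so the expected loss is at most $1/(4M)\le1/(M+1)$. For $M=0$ the bound
$1/(M+1)$ is trivial. The expected loss at $x$ is thus at most
\[
  \E\frac1{M+1}=\int_0^1\E[u^M]\,du=\int_0^1(1-p+pu)^m\,du
  =\frac{1-(1-p)^n}{np}=\frac1n\sum_{t=1}^n(1-p)^{t-1}.
\]
(For $p=0$, the first and last expressions both equal $1$.) Integrate over
$x\in X_c$ and apply Lemma~\ref{lem:sinks} to each term. This case contributes at
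most
\[
  \frac1n\sum_{t=1}^n\min\Bigl\{1,\frac{\alpha_2}t\Bigr\}
  \le\frac1n\Bigl(\int_0^{\eps n/2}du+\int_{\eps n/2}^n\frac{\alpha_2}u\,du\Bigr)
  =\frac\eps2+\frac{\alpha_2\ln(2/\eps)}n.
\]
By the choice of $m$, the two contributions sum to at most $\eps$.
\end{proof}

By Markov's inequality, Algorithm~\ref{alg} is already a $(G,\C)$-learner. The usual
median argument gives the logarithmic dependence on $\delta$.

\begin{theorem}\label{thm:whp}
For all $\eps,\delta\in(0,1)$, we have
$m(\eps,\delta)=O\bigl(\eps^{-1}(\alpha_1+\alpha_2\log(2/\eps))\log(2/\delta)\bigr)$.
\end{theorem}
\begin{proof}
Let $k$ be the least odd integer with $2^{-k}\le\delta$. Use Theorem~\ref{thm:exp}
on $k$ independent samples to get $h_1,\dots,h_k$ with $\E[L(h_j)]\le2^{-10}\eps$, and
return their pointwise median $h$. Call $j$ \emph{good} if $L(h_j)\le\eps/4$, and
\emph{bad} otherwise. Each $j$ is bad with probability at most $2^{-8}$. By a union
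bound over sets of indices, at least $k/4$ are bad with probability at most
$2^k(2^{-8})^{k/4}\le\delta$.

Suppose fewer than $k/4$ are bad. For each $x$, at least $k/2$ indices have
$\ell_x(h_j)\ge\ell_x(h)$, and at least $k/4$ of these are good. So
$\ell_x(h)\le\frac4k\sum_{j\text{ good}}\ell_x(h_j)$, and integrating gives
$L(h)\le\eps$.
\end{proof}

\subsection{Lower bounds}

Fix $\eps\le\eps_0$ and put $\eta=4000\eps\le1/3$. We hide $K$ symbols in the
distribution of the examples, so that each affects only a component of weight
$w=\eta/K$. Write $[q]=\{1,\dots,q\}$.

\begin{lemma}[Hidden symbols]\label{lem:hide}
Let $q\ge2$ and $K\ge1$, and let $a_1,\dots,a_K$ be distinct points. For each
$s\in[q]^K$, let $\D_s$ be a distribution and $c_s\in\C$ a concept, with averages
$\bar c_s$ and risk $L_s$. Suppose that
\begin{enumerate}
\item[(a)] a labeled example under $(\D_s,c_s)$ has law
$(1-\eta)P_0+w\sum_{i=1}^KP_{i,s_i}$, for distributions $P_0$ and $P_{i,j}$ that do
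not depend on $s$;
\item[(b)] $\D_s(a_i)\ge w/3$ always, and $|\bar c_s(a_i)-\bar c_{s'}(a_i)|\ge1/12$
whenever $s_i\ne s'_i$.
\end{enumerate}
Then for every $\delta\le\frac34(1-\frac1q)$,
\[
  m(\eps,\delta)\ge\max\Bigl\{\frac K{8\eta},\ \frac1{2\eta}\ln\frac1{2\delta}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Take a rule that $(\eps,\delta)$-learns from $m$ examples, and draw $s$ uniformly.
Generate each example by first picking one of the $K+1$ components in (a),
independently of $s$, and then sampling from it. Let $U\subseteq[K]$ index the
components of weight $w$ that are never picked. Condition on the picks, on
$(s_i)_{i\notin U}$, on the sample, and on the output $h$. The symbols
$(s_i)_{i\in U}$ have not been used, so they are still uniform on $[q]^U$.

Suppose $|U|\ge K/2$. Split $[q]^U$ into classes of size $q$, where a class arises by
adding the same number modulo $q$ to all coordinates. Distinct $s,s'$ in one class
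differ at every $i\in U$. By (b) and the inequality
$(y-u)^2+(y-v)^2\ge(u-v)^2/2$,
\[
  L_s(h)+L_{s'}(h)\ge|U|\cdot\frac w3\cdot\frac1{2\cdot12^2}\ge\frac\eta{1728}>2\eps.
\]
So $h$ has risk at most $\eps$ for at most one member of each class. Removing the
conditioning gives
\[
  \delta\ge(1-1/q)\,\Pr(|U|\ge K/2),\qquad\text{and hence}\qquad
  \Pr(|U|\ge K/2)\le\min\{3/4,\,2\delta\}.
\]
This probability is at least $1-2m\eta/K$ by Markov's inequality, because
$\E[K-|U|]\le m\eta$. It is also at least $\Pr(U=[K])=(1-\eta)^m\ge e^{-2\eta m}$.
The two estimates give the two bounds.
\end{proof}

For $\alpha_1$, the hidden symbols are labels.

\begin{lemma}\label{lem:a1}
For every integer $r$ with $2\le r\le\alpha_1$ and every $\delta\le1/4$,
\[
  m(\eps,\delta)=\Omega\Bigl(\frac{r+\ln(1/(2\delta))}\eps\Bigr).
\]
\end{lemma}
\begin{proof}
Let $K=r-1$, and let $\{a_0,\dots,a_K\}$ be independent and shattered. For
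$s\in[2]^K$, choose $c_s\in\C$ with $c_s(a_0)=0$ and $c_s(a_i)=s_i-1$ for $i\in[K]$.
Let $\D_s$ put mass $1-\eta$ on $a_0$ and $w$ on every other $a_i$. Then (a) holds
with point masses. Independence gives $\bar c_s(a_i)=s_i-1$, so (b) holds. Apply
Lemma~\ref{lem:hide} with $q=2$.
\end{proof}

For $\alpha_2$, the concept is fixed and the hidden symbols are masses. We use three
values only in order to reach $\delta=1/2$.

\begin{lemma}\label{lem:a2}
For every integer $r$ with $2\le r\le\alpha_2$ and every $\delta\le1/2$,
\[
  m(\eps,\delta)=\Omega\Bigl(\frac{r/\log r+\ln(1/(2\delta))}\eps\Bigr).
\]
\end{lemma}
\begin{proof}
Take $c\in\C$ and an independent set $I\subseteq X_c$ of size $r$, and set aside a
point $a_0\in I$. Let $A\subseteq I\setminus\{a_0\}$ consist of at least $(r-1)/2$
points with a common label. We take this label to be $0$; in the other case the same
computation applies to $1-c$. For each $a\in A$ pick a point of $N[a]$ labeled $1$,
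and let $B$ be the set of points picked. Then $|B|<r$, and $B\cap I=\emptyset$ by
independence.

The numbers $|N[a]\cap B|$, for $a\in A$, lie in $[1,r)$, which is covered by
$\lceil\log_2r\rceil$ intervals of the form $[d,2d)$. So there are $d$ and distinct
$a_1,\dots,a_K\in A$ with
\[
  K\ge\frac{r-1}{2\lceil\log_2r\rceil}
  \qquad\text{and}\qquad d\le|N[a_i]\cap B|<2d\quad\text{for all }i\in[K].
\]
Discard the points of $B$ outside these $K$ neighborhoods, so that $|B|\le2dK$.

For $s\in[3]^K$, let $c_s=c$. Let $\D_s$ put mass $w/d$ on each point of $B$, mass
$s_iw/3$ on $a_i$ for $i\in[K]$, and the rest on $a_0$. The mass of $B$ is at most
$2\eta\le1-\eta$, so this is a distribution. Condition (a) holds: $P_{i,j}$ outputs
$a_i$ with probability $j/3$ and $a_0$ otherwise, while $(1-\eta)P_0$ puts $w/d$ on
each point of $B$ and its remaining mass on $a_0$, with all labels given by $c$.

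By independence, $N[a_i]$ contains no point of $I$ other than $a_i$. Therefore
\[
  \bar c_s(a_i)=\frac{\beta_i}{\beta_i+s_i},
  \qquad\text{where }\beta_i=\frac{3\,|N[a_i]\cap B|}d\in[3,6).
\]
The closest two of the three possible values differ by
$\beta_i/((\beta_i+2)(\beta_i+3))$. This is at least $1/12$, since
$(\beta_i-1)(\beta_i-6)\le0$. So (b) holds, and Lemma~\ref{lem:hide} applies with
$q=3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If both parameters are finite, Theorems~\ref{thm:exp} and~\ref{thm:whp} give a
learner and the upper bound. If one is infinite, letting $r\to\infty$ in
Lemma~\ref{lem:a1} or~\ref{lem:a2} shows that no rule $(\eps_0,1/4)$-learns from
finitely many examples. For the stated lower bound, apply Lemma~\ref{lem:a1} with
$r=\alpha_1$ and Lemma~\ref{lem:a2} with $r=\alpha_2$, whenever that parameter is at
least $2$. For $\delta\le1/4$ we have $\ln\frac1{2\delta}\ge\frac12\ln\frac1\delta$,
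and this term absorbs a parameter smaller than $2$.
\end{proof}

\section{Discussion}

The sink count also has a finite form. Order the $n$ vertices of a directed graph
with independence number $\alpha$ uniformly at random. A vertex $v$ precedes all its
out-neighbors with probability $1/|N[v]|$. The $t$-th vertex does so exactly when it
is a sink among the first $t$, which has probability at most $\alpha/t$. Counting
such vertices in both ways gives
\[
  \sum_v\frac1{|N[v]|}\le\sum_{t=1}^n\min\Bigl\{1,\frac\alpha t\Bigr\}
  \le\alpha\Bigl(1+\ln\frac n\alpha\Bigr).
\]
Up to constants, this is the inequality that \citet{alon2017} derive from Tur\'an's
theorem.

We have not tried to optimize constants, and the logarithmic gap in \eqref{eq:main}
is unchanged. Stars show that the product $\alpha_2\log(1/\delta)$ is needed for some
graphs. We do not determine the sample complexity up to constant factors for every
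pair $(G,\C)$.

\appendix
\section{The one-inclusion rule}\label{app:oig}

\citet{bressan2026} use Lemma~\ref{lem:oig} by citation. For completeness we include
the standard proof, following \citet{haussler1994}.

\begin{proof}[Proof of Lemma~\ref{lem:oig}]
Join two members of $H$ when they differ at exactly one point, and let $e(H)$ be the
number of edges. We show that $e(H)\le d|H|$ by induction on $|I|$. There are no
edges if $d=0$ or $I=\emptyset$. Otherwise fix $x\in I$, let $H'$ be the restriction
of $H$ to $I\setminus\{x\}$, and let $H''\subseteq H'$ consist of the patterns with
two extensions in $H$. Then $|H|=|H'|+|H''|$, and $H''$ is empty or has VC dimension
at most $d-1$. Exactly $|H''|$ edges have direction $x$. Every other edge projects to
an edge of $H'$, and an edge of $H'$ arises twice only if it is an edge of $H''$.
Hence
\[
  e(H)\le|H''|+e(H')+e(H'')\le|H''|+d|H'|+(d-1)|H''|=d|H|.
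\]
The same bound holds for every subset of $H$. By Hall's marriage theorem, applied
with $d$ copies of each vertex, we can therefore assign each edge to one of its
endpoints so that no vertex receives more than $d$ edges.

If only one member of $H$ agrees with the given labels on $I\setminus\{x\}$, guess
its value at $x$. If two agree, they form an edge, and we follow the endpoint to
which that edge is not assigned. The guess is wrong only if the edge at $f$ in
direction $x$ is assigned to $f$, which happens for at most $d$ points $x$.
\end{proof}

\end{document}
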